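# Self-Directed Learning Finds Global Optima of Trusses and Networks with Quadratically Many Compliance Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-gradient optimizer sees a structure only through inexact objective values. We ask whether a surrogate that chooses its own training data can reach the global optimum with polynomially many of them. We prove that it can for symmetric linear models with bounded response in which each of the $N$ design variables scales a rank-one stiffness, as in trusses and conduction networks. Evaluations at intermediate and infeasible designs are allowed. At most $7(N+1)^2$ compliance values, each accurate to a polylogarithmic number of digits, certify a global optimum to a prescribed tolerance over any known compact feasible set. No convexity or genericity is assumed. The bound counts evaluations and does not make the surrogate easy to minimize. It is optimal up to logarithmic factors. At the same precision, every offline method needs $2^{\Omega(N^{1/3})}$ evaluations in the worst case. If a variable may scale a stiffness of rank $N+2$, every method needs $2^{\Omega(N)}$. The key step is a structural theorem: members that can be strained by separate designs can all be strained by one design, with only a quasi-polynomial loss.

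## Main

Non-gradient topology optimization handles discrete variables and can escape local minima, but it calls the Finite Element Method (FEM) solver very often. Sigmund [1] argued that this cost rules it out for realistic problems. Deng et al. [2] responded with Self-directed Online Learning Optimization (SOLO), which fits a neural network to the objective, minimizes the network, and samples near the minimizer. In their experiments this loop saves orders of magnitude in FEM calls and clearly beats offline training.

Two questions remain. Is the number of calls needed for a *global* optimum polynomial in the number of variables? Is self-direction necessary? The convergence bound in [2] settles neither. It assumes that the squared maximum error of the network is a multiple of its mean squared error on the sampling distribution, and it does not bound that multiple in terms of the dimension.

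Related identification results need exact data or a nondegenerate instance. With exact data, an analytic model with $r$ parameters is determined by $2r+1$ generic experiments [3]. A symmetric matrix with prescribed principal minors can be found from $O(N^2)$ exact minors [4]. Determinants with rank-one coefficients can be learned in randomized polynomial time from exact values [5], and a truss compliance is a ratio of two such determinants. Brunel and Urschel [6] allow noisy minors for sufficiently generic matrices.

The closest work is del Hougne's virtual network analyzer [7]. It recovers a reciprocal network from $O(N^2)$ changes of one or two loads around a reference configuration. Its formulas require every tunable port to be excited in that configuration. In a structure this can fail badly: a member that decides the optimum may carry an exponentially small force at almost every design.

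Here we remove that restriction and answer both questions for rank-one linear structures. Our algorithm uses crossover to combine earlier proposals into a single design, called a *hub*, that strains every member found to matter so far. It then samples around the hub. To our knowledge, this gives the first worst-case polynomial evaluation bound for this class at polylogarithmic precision.

The halving rounds and the rerouting argument in the hub construction are adapted from the path aggregation algorithm of Chen et al. [8] for directed graphs. The new difficulty is that force fields, unlike paths, overlap and cancel. We also use reanalysis identities [9], the "knows what it knows" protocol [10], optimism and the determinant argument from linear bandits [11], residual bounds for reduced bases [12], and iterative refinement [13].

### Results

**Formulation and overview.** For a design $\rho\in[0,1]^N$, let

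$$
K(\rho)=K_0+\sum_{i=1}^N\rho_i\,b_ib_i^{\top},\qquad F(\rho)=b_0^{\top}K(\rho)^{-1}b_0. \tag{1}
$$

Here $b_0$ is the load and $F$ is the compliance. The matrix $K_0$, the real vectors $b_i$ and their dimension are all unknown.

**Assumption 1.** $K_0$ is real and symmetric. For every $\rho\in[0,1]^N$, the matrix $K(\rho)$ is invertible and $|b_i^{\top}K(\rho)^{-1}b_j|\le\Gamma$ for $0\le i,j\le N$. The bound $\Gamma\ge1$ is known.

An *evaluation* takes any $\rho\in[0,1]^N$ and returns $F(\rho)$ with an arbitrary error of size at most $\eta$. It returns no gradients or displacements.

Our algorithms maintain a surrogate $f$ and an error bar $U$ such that

$$
|F(\rho)-f(\rho)|\le U(\rho)\qquad\text{for all }\rho\in[0,1]^N. \tag{2}
$$

Any search procedure may use $f$ and $U$ without calling the solver. When it proposes a design with $U(\rho)>\varepsilon$, the algorithm runs a *loop*, which makes new evaluations and updates $f$ and $U$.

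**Theorem 1.** *There are an absolute constant $C$ and two algorithms that, under Assumption 1 and for $0<\varepsilon\le1$, maintain continuous functions satisfying (2). For every sequence of proposals:*

*(a) If $\eta\le(\varepsilon/(2N\Gamma))^{C\log(2N)}$, the first runs at most $N$ loops and makes at most $7(N+1)^2$ evaluations in total.*

*(b) If $\eta\le(\varepsilon/(2N\Gamma))^{C}$, the second runs $O(N\log(2N\Gamma/\varepsilon))$ loops and makes $O(N^4\log(2N\Gamma/\varepsilon))$ evaluations in total.*

*A loop, or the computation of $f$ and $U$ at one design, takes an expected number of real arithmetic operations that is polynomial in $N$ and $\log(2\Gamma/\varepsilon)$.*

Thus a heuristic may run for arbitrarily long while the total number of solver calls stays bounded.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal X\subseteq[0,1]^N$ be a known nonempty compact set. Within the same evaluation bounds one can find $\hat\rho\in\mathcal X$ with $F(\hat\rho)\le\min_{\mathcal X}F+2\varepsilon$, or a surrogate with $\|F-f\|_\infty\le\varepsilon$. If the errors are instead independent, with mean zero and variance at most 1, then $\mathrm{poly}(N,\Gamma,1/\varepsilon)$ evaluations suffice with probability $0.99$.*

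*Proof.* Repeatedly propose a minimizer $\hat\rho$ of $f-U$ on $\mathcal X$. Once $U(\hat\rho)\le\varepsilon$, Eq. (2) gives
$$F(\hat\rho)\le(f-U)(\hat\rho)+2\varepsilon\le\min_{\mathcal X}F+2\varepsilon.$$
For the uniform bound, propose maximizers of $U$ instead. For random errors, use part (b), average polynomially many repetitions of each evaluation, and apply Chebyshev's inequality and a union bound. ∎

If the inner search misses the minimum of $f-U$ by $\zeta$, the same argument gives the tolerance $2\varepsilon+\zeta$.

**Trusses, networks and continua.** Consider a truss or conduction network with stiffness contrast $\kappa>1$:
$$K(\rho)=K_{\rm fix}+\sum_i\big(1+(\kappa-1)\rho_i\big)a_ia_i^{\top},\qquad K_{\rm fix}\succeq0,\quad K(0)\succ0.$$
Choose units with $F(0)=1$. Since $a_ia_i^\top\preceq K(\rho)$ and $K(0)\preceq K(\rho)\preceq\kappa K(0)$, Assumption 1 holds with $\Gamma=\kappa$, and $F\ge1/\kappa$. Hence $7(N+1)^2$ evaluations with $O(\log(2N)\log(2N\kappa/\varepsilon))$ digits give a design within a factor $1+\varepsilon$ of the global optimum. Binary variables, catalogues of cross-sections, volume bounds, and known filters or penalization laws only change $\mathcal X$.

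The stiffness of a continuum element is a sum of rank-one modes. Suppose the solver lets these modes be scaled separately, for instance through anisotropic material data. Then Theorem 1 applies with one variable per mode, and $\mathcal X$ ties the modes together in the final design.

**Lower bounds.** We say that a method *finds* a design if it does so with probability at least $2/3$, for every instance and all errors of size at most $\eta$. A method is *offline* if its evaluation points do not depend on the answers.

**Theorem 2.** *Let $0<\eta\le1$. Each statement holds for infinitely many $N$, with positive definite $K(\rho)$ and a known set $\mathcal X\subseteq\{0,1\}^N$.*

*(a) Under Assumption 1 with $\Gamma=2N$, finding a feasible design within $1/N$ of the optimum requires $\Omega(N^2/\log(N/\eta))$ evaluations.*

*(b) For resistor networks with $\Gamma=2N$ and one bound on $\sum_i\rho_i$, an offline method requires $\eta\,2^{\Omega(N^{1/3})}$ evaluations to find a feasible design within a factor 2 of the optimum.*

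*(c) Suppose each $\rho_i$ multiplies a sum of $N+2$ terms $bb^\top$, with all these vectors and the load obeying the bound of Assumption 1 for $\Gamma=2N^2$. Then every method requires $\eta\,2^{\Omega(N)}$ evaluations to find a feasible design within a factor 2 of the optimum.*

For polynomial $\Gamma$ and $1/\varepsilon$, Theorem 1(a) tolerates $\eta=2^{-O(\log^2N)}$. At this precision its count is optimal within a factor $O(\log^2N)$, and the factor $\eta$ in (b) and (c) is absorbed by the exponent. All proofs are in the Supplementary Information.

### Discussion

For rank-one linear structures, self-direction reduces the worst-case number of solver calls from $2^{\Omega(N^{1/3})}$ to $O(N^2)$. This proves, for that class, the advantage over offline learning that Deng et al. observed. The proof also separates two roles that SOLO gives to one design. The predicted optimum shows which member matters next, while the hub is where that member can be measured stably.

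Our surrogates are built from the algebra of Eq. (1), and we do not claim the same guarantee for a neural network. Minimizing the surrogate may take exponential time. The constant $C$ is large and has not been optimized, so the precision bounds are asymptotic. We leave open the case of a fixed rank greater than one when the modes cannot be scaled separately.

## Methods

**Normalization.** Put
$$n=N+1,\qquad L=2\Gamma,\qquad Q=100\,n^4L^4/\varepsilon,\qquad \varepsilon_0=\varepsilon/L.$$
Replace $\rho$ by $x=L\rho\in[0,L]^N$, and every $b_i$, including $b_0$, by $b_i/\sqrt L$. The objective is divided by $L$, so the tolerance becomes $\varepsilon_0$. Define
$$G_{ij}(x)=b_i^\top K(x)^{-1}b_j,\qquad H=G(0),\qquad X=\mathrm{diag}(0,x_1,\dots,x_N),$$
and define $Y,Z$ likewise for designs $y,z$. Now $|G_{ij}|\le1/2$ and $F=G_{00}$. With unit vectors $e_0,\dots,e_N$, the Woodbury formula gives

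$$
G(x)=(I+HX)^{-1}H,\qquad w(x):=G(x)e_0=Hc(x),\qquad c(x):=e_0-Xw(x)=(I+XH)^{-1}e_0. \tag{3}
$$

For $k\ge1$ we call $w_k$ the *strain* of member $k$. Replacing $b_k$ by $-b_k$ changes no evaluation, so the analysis may fix this sign freely, once for each $k$.

For $A\subseteq\{1,\dots,N\}$ write $A_0=A\cup\{0\}$. A *model on $A$* is a symmetric matrix $\hat H$, indexed by $A_0$, such that $\hat G(x)=(I+\hat HX)^{-1}\hat H$ exists and has entries in $[-1,1]$ for every design $x$ supported on $A$. Define $\hat w$ and $\hat c$ by (3). The $A_0$ block of $H$ is a model, and it reproduces the $A_0$ block of $G$ on these designs.

The first algorithm uses the parameters
$$\ell=\lceil\log_2n\rceil,\quad \tau=Q^{-2},\quad\lambda=Q^{-63\ell},\quad t=\lambda Q^{-3},\quad\mu=tQ^{-2},\quad\gamma=\mu^4,\quad\nu=\mu^{12}.$$
It requires $\eta\le\nu^4/9$, which follows from the hypothesis of Theorem 1(a) for large $C$.

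**Measuring a strain magnitude.** To estimate $|w_k(x)|$, choose $s=\pm\nu^2/3$ so that $x+se_k$ is in the box. Return the square root of the positive part of the measured quotient $(F(x)-F(x+se_k))/s$.

**Sign rule.** Suppose numbers $h_1,h_2,\dots$ arrive in order, with estimated magnitudes. Store zero until the first estimate that is at least $3\gamma$. Call its index $p$ the *pivot*, and store that estimate with a positive sign. For each later $j$, store the estimated magnitude with the sign of an estimate of $h_ph_j$.

**Crossover.** Given a model, designs $x,z$ and a protected set $S\subseteq A_0$, the operation $\mathrm{Cross}(x,z,S)$ repeats the following step as long as possible: choose $j$ with $x_j\ne z_j$ and $|\hat G_{sj}(x)|<\tau$ for all $s\in S$, and set $x_j=z_j$. It returns the final $x$.

**Construction of a hub.** The input is a model on $A$ and, for each $i\in A$, a *witness* design $z^i$ with $|\hat w_i(z^i)|\ge1/Q$. No evaluations are used. Start with $x=0$ and the active set $T=A_0$. Repeat the following round until $T=\{0\}$.

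1. Set $x^{\rm old}=x$ and $S=T$, and start an empty list of edges.
2. Visit each $i\in T\setminus\{0\}$ in turn, skipping it if it is already an endpoint of a listed edge. Otherwise set $x\leftarrow\mathrm{Cross}(x,z^i,S\setminus\{i\})$. If $|\hat G_{i0}(x)|\ge\tau$, list $\{i,0\}$. If not, find $j\in A$ and $s\in S\setminus\{i\}$ with $|\hat G_{ij}(x)|,|\hat G_{js}(x)|\ge\tau$, list $\{i,j\}$ and $\{j,s\}$, and add $j$ to $S$.
3. Set $x\leftarrow\mathrm{Cross}(x,x^{\rm old},S)$.
4. Form a graph on $T$ by joining two distinct vertices if a walk of at most three listed edges connects them. In each component with at least two vertices, two-colour a spanning tree and keep a colour class with the fewest nonzero indices. The kept vertices, together with 0, form the new $T$.

Finally, move each coordinate in $A$ towards $L/2$ by an independent uniform amount in $[\tau/2,\tau]$, obtaining $y$. Redraw until $|\hat w_a(y)|\ge\lambda$ for all $a\in A$. This $y$ is the *hub*.

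**Mutations of the hub.** For $u\in\mathbb R^{A_0}$ with $\|u\|_1\le2$, let $v^u=\hat c(y)+tu$. Define the design $x^u$, supported on $A$, by
$$x^u_a=-v^u_a/(\hat Hv^u)_a\qquad(a\in A).$$
For $u=0$ this is $y$.

**Surrogate and error bar.** The algorithm stores a set $A$ of released members, their witnesses, and a model $\hat H$ on $A$. For each $k\notin A$ it also stores estimates $\hat H_{ka}$, $a\in A_0$, produced by the sign rule along that row. Initially $A=\varnothing$, and $N+1$ evaluations estimate $H_{00}=F(0)$ and all $|H_{k0}|=|w_k(0)|$.

Let $x^A$ be $x$ with its coordinates outside $A$ set to zero. For $k\notin A$ put $\hat w_k(x^A)=\sum_{a\in A_0}\hat H_{ka}\hat c_a(x^A)$. Then

$$
f(x)=\hat G_{00}(x^A),\qquad U(x)=\frac{\varepsilon_0}{2}+L\sum_{k\notin A_0}|\hat w_k(x^A)|. \tag{4}
$$

**The loop.** Given $x$ with $U(x)>\varepsilon_0$, let $z=x^A$ and choose an unreleased member $j$ that maximizes $|\hat w_j(z)|$. Its witness is $z^j=z$.

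1. *Release.* Measure $|w_j(z)|$ and $|w_j(z+e_j)|$, and let $g$ be the ratio of the first to the second, minus 1. With $\hat h=(\hat H_{ja})_{a\in A_0}$, set $\hat H_{jj}=g+\hat h^\top(Z-Z\hat G(z)Z)\hat h$. Add $j$ to $A$ and extend $\hat H$ symmetrically.
2. *Refine.* Do the following twice. Build a hub $y$. Measure the $A_0$ part of $w$ at $y$ and at $x^{e_j}$, reading $w_0=F$ directly and taking the other signs from the model. Compute $c=e_0-Xw$ at both designs. Let $\widetilde{\Delta w}$ and $\widetilde{\Delta c}$ be the measured changes from $y$ to $x^{e_j}$. Replace column $j$ of $\hat H$, and symmetrically row $j$, by
$$\hat He_j+(\widetilde{\Delta w}-\hat H\widetilde{\Delta c})/t.$$
3. *Extend the other rows.* Build a hub again. For an unreleased member $k$, let $m(u)$ be $1+tu_0$ times the measured value of $|w_k(x^u)|$, and put
$$q(u)=\frac{m(u)^2+m(-u)^2-2m(0)^2}{2t^2}.$$
Use $q(e_j)$ as the estimate of $H_{kj}^2$. If row $k$ has a pivot $p$, estimate $H_{kp}H_{kj}$ by $(q(e_p+e_j)-q(e_j)-q_p)/2$, where $q_p$ is the earlier estimate of $H_{kp}^2$. Store $\hat H_{kj}$ by the sign rule.

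## References

1. Sigmund, O. On the usefulness of non-gradient approaches in topology optimization. *Struct. Multidiscip. Optim.* **43**, 589–596 (2011).
2. Deng, C., Wang, Y., Qin, C., Fu, Y. & Lu, W. Self-directed online machine learning for topology optimization. *Nat. Commun.* **13**, 388 (2022).
3. Sontag, E. D. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* **12**, 553–583 (2002).
4. Rising, J., Kulesza, A. & Taskar, B. An efficient algorithm for the symmetric principal minor assignment problem. *Linear Algebra Appl.* **473**, 126–144 (2015).
5. Aravind, A., Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R. & Saha, C. Learning read-once determinants and the principal minor assignment problem. arXiv:2603.04255 (2026).
6. Brunel, V.-E. & Urschel, J. Recovering a magnitude-symmetric matrix from its principal minors. arXiv:2404.06302 (2024).
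7. del Hougne, P. Virtual VNA: minimal-ambiguity scattering matrix estimation with a fixed set of "virtual" load-tunable ports. arXiv:2403.08074 (2024).
8. Chen, D. Q., Hathcock, D., Hershkowitz, D. E. & Ravi, R. The Steiner path aggregation problem. arXiv:2510.01392 (2025).
9. Akgün, M. A., Garcelon, J. H. & Haftka, R. T. Fast exact linear and non-linear structural reanalysis and the Sherman–Morrison–Woodbury formulas. *Int. J. Numer. Methods Eng.* **50**, 1587–1606 (2001).
10. Li, L., Littman, M. L., Walsh, T. J. & Strehl, A. L. Knows what it knows: a framework for self-aware learning. *Mach. Learn.* **82**, 399–443 (2011).
11. Abbasi-Yadkori, Y., Pál, D. & Szepesvári, C. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24** (2011).
12. Prud'homme, C. et al. Reliable real-time solution of parametrized partial differential equations: reduced-basis output bound methods. *J. Fluids Eng.* **124**, 70–80 (2002).
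13. Moler, C. B. Iterative refinement in floating point. *J. ACM* **14**, 316–321 (1967).
14. Kalyanasundaram, B. & Schnitger, G. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* **5**, 545–557 (1992).

## Supplementary Information

### 1 Theory on convergence

This section proves Theorem 1(a). We state the hub theorem, collect the preliminary lemmas, and then give the proofs. Unmarked norms are Euclidean or operator norms.

#### 1.1 Formulation and theorem

**Theorem 3 (hub theorem).** *Let $\hat H$ be a model on $A$. Suppose each $i\in A$ has a design $z^i$, supported on $A$, with $|\hat w_i(z^i)|\ge1/Q$. Then the construction in Methods is well defined. In expected polynomial time it returns a design $y$, supported on $A$, with*
$$\tau/2\le y_a\le L-\tau/2\quad\text{and}\quad|\hat w_a(y)|\ge\lambda=Q^{-63\lceil\log_2n\rceil}\qquad(a\in A).$$

#### 1.2 Preliminaries

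**Lemma 1.** *For the true structure, and likewise for any model,*
$$G(x)-G(y)=G(x)(Y-X)G(y). \tag{S1}$$
*If $y=x+se_j$, then*
$$G_{ab}(x)-G_{ab}(y)=s\,\big(1-sG_{jj}(y)\big)\,G_{aj}(x)G_{jb}(x). \tag{S2}$$

*Proof.* Subtract $G(y)=H(I+YH)^{-1}$ from $G(x)=(I+HX)^{-1}H$ to get (S1). For $y=x+se_j$ it reads $G_{ab}(x)-G_{ab}(y)=sG_{aj}(x)G_{jb}(y)$. Exchanging $x$ and $y$ in (S1) gives $G_{jb}(y)=(1-sG_{jj}(y))G_{jb}(x)$. ∎

**Lemma 2.** *Let $\hat H$ be symmetric and entrywise within $\xi\le Q^{-2}$ of the $A_0$ block of $H$. Then $\hat H$ is a model. On designs supported on $A$, the $A_0$ blocks satisfy $\|\hat G-G\|\le Q\xi$ and $\|\hat c-c\|_1\le Q\xi$.*

*Proof.* The matrix $(I+HX)^{-1}=I-GX$ has norm at most $nL$. Since $\|(\hat H-H)X\|\le nL\xi\le1/(2nL)$, the inverse of $I+\hat HX$ exists and has norm at most $2nL$. Moreover
$$\hat G-G=(I+HX)^{-1}(\hat H-H)(I+X\hat H)^{-1}.$$
Thus $\|\hat G-G\|\le2n^3L^2\xi\le1/2$, and $\|\hat c-c\|_1=\|X(\hat w-w)\|_1\le2n^4L^3\xi$. ∎

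**Lemma 3.** *If $\eta\le\nu^4/9$, a measurement gives $w_k^2$ within $\nu^2$ and $|w_k|$ within $\nu$.*

*Proof.* By (S2), the measured quotient differs from $w_k(x)^2$ by at most $|s|+2\eta/|s|\le\nu^2$. Now use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ∎

**Lemma 4.** *Suppose the sign rule receives magnitudes within $\gamma$ and products within $2\gamma^2$. Then every stored value is within $4\gamma$ of $\sigma h_j$, where $\sigma$ is the sign of $h_p$. If there is no pivot, either sign works.*

*Proof.* Before the pivot, $|h_j|\le4\gamma$. The pivot has $|h_p|\ge2\gamma$. If a later number has $|h_j|>\gamma$, then $|h_ph_j|>2\gamma^2$, so its sign is chosen correctly. Otherwise its error is at most $3\gamma$. ∎

**Lemma 5.** *Let $y$ satisfy the conclusion of Theorem 3 and let $\|u\|_1\le2$. Then $x^u$ lies in the box, $(1+tu_0)\hat c(x^u)=v^u$, and $|\hat w_a(x^u)|\ge\lambda/4$ for $a\in A$.*

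*Proof.* We have $|(\hat Hv^u)_a|=|\hat w_a(y)+t(\hat Hu)_a|\ge\lambda/2$. Since $\hat c_a(y)=-y_a\hat w_a(y)$,
$$|x_a^u-y_a|=\frac{t\,|u_a+y_a(\hat Hu)_a|}{|(\hat Hv^u)_a|}\le\frac{8Lt}{\lambda}\le\frac\tau2 .$$
By construction $(I+X^u\hat H)v^u=(1+tu_0)e_0$. The other two claims follow from (3). ∎

#### 1.3 Proof

**Proof sketch.** A crossover changes only members that are weakly coupled to every protected index. By (S2), it disturbs couplings *between* protected indices only at second order. Each active member can therefore be linked to another without destroying earlier links. A round halves the active set at constant cost in a logarithmic distance, so every member ends within distance $O(\log n)$ of the load. A random perturbation then rules out cancellation along the connecting walks. At the hub the signs of the strains are known, which lets a new column of $H$ be corrected without accumulating error.

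**Proof of Theorem 3.** We omit hats. Give a hop from $a$ to $b$ the length $\log_Q(Q/|G_{ab}(x)|)\in[1,\infty]$, and let $d_x$ be the shortest-walk distance on $A_0$.

*Step 1: the required edges exist.* After the crossover in the turn of $i$, Eq. (S1) gives
$$1/Q\le|G_{i0}(z^i)|\le|G_{i0}(x)|+L\sum_{j:\,x_j\ne z^i_j}|G_{ij}(x)|.$$
Since $(1+NL)\tau<1/Q$, either $|G_{i0}(x)|\ge\tau$, or $|G_{ij}(x)|\ge\tau$ for some $j$ with $x_j\neq z_j^i$. In the second case the stopping rule of the crossover supplies $s\in S\setminus\{i\}$ with $|G_{sj}(x)|\ge\tau$.

*Step 2: the edges survive the round.* Both endpoints of a listed edge lie in $S$, and an index is left unprotected only while it is not an endpoint. Hence both endpoints are protected in every later crossover of the round. By (S2), each step of such a crossover changes the entry of that edge by at most $L(1+L)\tau^2$. A round has at most $n^2$ steps, so the total change is at most $\tau/2$. At the final design $x'$ of the round, every listed edge therefore has length at most 4.

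*Step 3: the active set halves.* Each index in $S\setminus T$ is joined by a listed edge to the member of $T$ in whose turn it was added. So every nonzero $i\in T$ that was not skipped is within three listed edges of a different member of $T$. A skipped index is within two. Thus no nonzero vertex of the graph on $T$ is isolated.

It follows that the new active set $T'$ has at most half as many nonzero indices as $T$, and that every member of $T$ is within three listed edges of $T'$. By the stopping rule of the last crossover, each $j$ with $x'_j\ne x_j^{\rm old}$ has a hop of length at most 3 to $S$. Consequently
$$d_{x'}(j,T')\le3+4+12=19\qquad\text{if }j\in T\text{ or }x'_j\ne x^{\rm old}_j. \tag{S3}$$

*Step 4: distances grow by at most 20 per round.* Fix $a\in A$ and a shortest path from $a$ to $T$ at $x^{\rm old}$. It has at most $N$ hops. Call a hop $(u,v)$ *damaged* if $|G_{uv}(x')|<(1-1/n)|G_{uv}(x^{\rm old})|$. Since $(1-1/n)^N\ge1/3$, the undamaged hops together gain at most $\log_Q3$ in length.

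If there is a damaged hop, let $(u,v)$ be the first. By (S1),
$$\frac{|G_{uv}(x^{\rm old})|}{n}\le L\sum_{j:\,x'_j\ne x_j^{\rm old}}|G_{uj}(x')|.$$
So some changed coordinate $j$ has $|G_{uj}(x')|\ge|G_{uv}(x^{\rm old})|/(n^2L)$. Replace this hop by $(u,j)$ and discard the rest of the path.

In either case we reach an index covered by (S3), and the length has grown by at most $\log_Q(3n^2L)\le1$. Hence $d_{x'}(a,T')\le d_{x^{\rm old}}(a,T)+20$. Initially all distances to $T$ are zero, and there are at most $\ell$ rounds. The resulting design $\bar x$ has $d_{\bar x}(a,0)\le20\ell$ for all $a$.

*Step 5: the perturbation preserves distances.* Iterating (S1) gives the convergent series
$$G(\bar x)=\sum_{k\ge0}\big(G(y)(Y-\bar X)\big)^kG(y).$$
Along any walk of $k+1$ hops from $u$ to $v$, the product of the entries of $G(y)$ has magnitude at most $Q^{k+1-d_y(u,v)}$. Therefore
$$\frac{|G_{uv}(\bar x)|}{Q}\le Q^{-d_y(u,v)}\sum_{k\ge0}(n\tau Q)^k\le\frac{Q^{-d_y(u,v)}}{1-1/n}.$$
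Multiplying along a shortest path at $\bar x$ gives $d_y(a,0)\le20\ell+\log_Q3\le21\ell$.

*Step 6: the perturbation prevents cancellation.* We claim that, with probability at least $1/2$,
$$|G_{0b}(y)|\ge Q^{-3}|G_{0j}(y)G_{jb}(y)|\qquad\text{for all }j,b\in A. \tag{S4}$$
Fix $j$, $b$ and all coordinates other than $y_j$. Suppose two values of $y_j$ in its sampling interval, at distance $s$, both violate (S4). Let $p>0$ be the larger of the two values of $|G_{0j}G_{jb}|$. Applying (S2) at the point where $p$ is attained gives $sp/2\le2Q^{-3}p$. So the violating values form a set of diameter at most $4Q^{-3}$, which has probability at most $8/Q$. A union bound proves the claim, because $8N^2/Q\le1/2$.

Now let $0=j_0,j_1,\dots,j_h=a$ be a shortest path at $y$. Repeated use of (S4) yields
$$|w_a(y)|\ge\prod_{k=1}^h\frac{|G_{j_{k-1}j_k}(y)|}{Q^3}\ge\prod_{k=1}^h\Big(\frac{|G_{j_{k-1}j_k}(y)|}{Q}\Big)^3=Q^{-3d_y(a,0)}\ge\lambda.$$
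The expected number of draws is at most 2, and every other step takes polynomially many operations. The bounds on $y_a$ hold by construction. ∎

**Proof of Theorem 1(a).** When row $k$ receives its pivot, fix the sign of $b_k$ so that the true pivot entry is positive. Member $k$ is unreleased at that moment, so no other stored row is affected. We show that the following hold between loops.

- (I1) The entries of the model are within $\mu^{10}$ of those of $H$.
- (I2) The stored entries of unreleased rows are within $4\gamma$ of those of $H$. The estimates of their squares that were passed to the sign rule are accurate to $\gamma^2$.
- (I3) Every witness has true strain $|w_i(z^i)|\ge2/Q$.

They hold initially by Lemmas 3 and 4.

*The error bar.* By (I1), (I2), Lemma 2 and $\|\hat c\|_1\le nL$, every unreleased $k$ satisfies
$$|\hat w_k(x^A)-w_k(x^A)|\le4\gamma nL+Q\mu^{10}\le1/Q.$$
By (S1), $|F(x)-F(x^A)|\le L\sum_{k\notin A_0}|w_k(x^A)|$. Also $|F(x^A)-f(x)|\le Q\mu^{10}$. Since $Q\mu^{10}+NL/Q\le\varepsilon_0/2$, Eq. (2) follows.

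If $U(x)>\varepsilon_0$, the chosen member has $|\hat w_j(z)|>\varepsilon_0/(2NL)\ge3/Q$. Hence $|w_j(z)|\ge2/Q$, which preserves (I3).

*Release.* Eq. (S1) gives $w_j(z)=(1+G_{jj}(z))\,w_j(z+e_j)$, and the factor lies in $[1/2,3/2]$. So $|w_j(z+e_j)|\ge4/(3Q)$, and $|g-G_{jj}(z)|\le3Q\nu$. Let $h=(H_{ja})_{a\in A_0}$, with $A$ taken before the release. The identities $G=H-HZG=H-GZH$ at $z$ give
$$H_{jj}=G_{jj}(z)+h^\top(Z-ZG(z)Z)h.$$
Both $Z-ZGZ$ and $Z-Z\hat GZ$ have norm at most $2nL^2$. Also $\|h\|,\|\hat h\|\le\sqrt n$ and $\|h-\hat h\|\le4\gamma\sqrt n$. Thus
$$|\hat H_{jj}-H_{jj}|\le3Q\nu+16n^2L^2\gamma+nL^2Q\mu^{10}\le Q\mu^4.$$
The enlarged matrix therefore has entrywise error at most $Q\mu^4$.

*Refinement.* Suppose a pass starts with entrywise error $\xi\le Q\mu^4$. By Lemma 2 and (I3), $\hat H$ is a model whose witnesses have strain at least $1/Q$. So Theorem 3 and Lemma 5 apply. At both sampled designs, $|\hat w_a|\ge\lambda/4>Q\xi$ for $a\in A$, so the predicted signs are correct. Each measured component of $w$ is then accurate to $\nu$.

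The true changes satisfy $\Delta w=H\Delta c$. By Lemmas 2 and 5, $\Delta c=te_j+r$ with $\|r\|_1\le2Q\xi$. Hence
$$\hat He_j+(\Delta w-\hat H\Delta c)/t=He_j+(H-\hat H)r/t.$$
Including measurement error, the new column has entrywise error at most
$$\frac{2Q\xi^2+2\nu+2NL\nu}{t}\le\frac{2(\xi^2+\nu)}{Q\mu}.$$
The first pass takes $\xi=Q\mu^4$ to at most $\mu^6$. The second takes $\xi=\mu^6$ to at most $\mu^{10}$. The old block is untouched, so (I1) is restored.

*The other rows.* For an unreleased $k$, let $h=(H_{ka})_{a\in A_0}$. Then $w_k(x^u)=h^\top c(x^u)$. By Lemmas 2, 3 and 5, $m(u)$ is within $Q\mu^{10}+2\nu\le2Q\mu^{10}$ of $|h^\top v^u|$. Both numbers are at most 1, so their squares differ by at most $4Q\mu^{10}$. The second difference of $(h^\top v^u)^2$ used in $q(u)$ is exactly $2t^2(h^\top u)^2$. Therefore
$$|q(u)-(h^\top u)^2|\le8Q\mu^{10}/t^2\le\gamma^2.$$
The sign rule thus receives a magnitude within $\gamma$ and a product within $3\gamma^2/2$. Lemma 4 gives (I2).

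*Counting.* Each loop releases one member, so there are at most $N$ loops. The $i$-th loop uses 4 evaluations for the release and $4(i+1)$ for the refinement. Each of the other $N-i$ rows needs magnitudes at no more than five designs, which costs 10 evaluations. The total is at most
$$N+1+\sum_{i=1}^N(10N+8-6i)=7N^2+6N+1\le7(N+1)^2.\qquad∎$$

### 2 Convergence at inverse-polynomial precision

This section proves Theorem 1(b). Keep the normalization, but now set
$$\alpha=Q^{-3},\qquad\gamma=Q^{-5},\qquad\tau=\gamma^2/Q,\qquad\nu=\gamma^2\tau^2/Q^2,\qquad\eta\le\nu^4/9.$$

**Lemma 6.** *For any designs $x,x'$, all the products $w_k(x)w_k(x')$ with $k\ge1$ can be estimated within $\gamma^2$ from $O(N^2)$ evaluations.*

*Proof.* Start from $y=x'$ and measure all strain magnitudes. If some $j$ with $y_j\neq x_j$ has measured magnitude below $\tau$, set $y_j=x_j$ and repeat. There are at most $N$ changes. By (S1), each moves every strain by at most $L\tau$, so finally $|w_k(y)-w_k(x')|\le NL\tau$.

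Let $E$ be the set of members whose final measured magnitude is at least $\tau$. For $k\notin E$ return zero, with error at most $(NL+2)\tau\le\gamma^2$.

The products do not depend on the signs of the $b_k$, so we may assume $w_j(y)\ge\tau/2$ for $j\in E$. For $i\in E$, choose $s=\pm\tau$ with $y+se_i$ in the box. The strains in $E$ remain at least $\tau/4$ there, and (S1) gives
$$G_{ji}(y)=\frac{w_j(y)-w_j(y+se_i)}{s\,w_i(y+se_i)}\qquad(i,j\in E).$$
Measuring these magnitudes gives the $E$ block of $G(y)$ entrywise within $20\nu/\tau^2$.

The matrix $D=X-Y$ is supported on $E$. On this block, (S1) gives $(I+G(y)D)\,w(x)=w(y)$. The inverse of the matrix is $I-G(x)D$, which has norm at most $nL$. Solving the measured system therefore gives $w_k(x)$, for $k\in E$, within $Q\nu/\tau^2=\gamma^2/Q$. Multiply by the measured $w_k(y)$. The total error is at most $\gamma^2/Q+\nu+NL\tau\le\gamma^2$. ∎

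**Proof of Theorem 1(b).** Store the proposals $x^1,\dots,x^P$ that triggered loops, with their measured objectives $\tilde F_s$. For each $k$, apply the sign rule to $w_k(x^1),w_k(x^2),\dots$, taking the products from Lemma 6. After fixing the signs of the $b_k$, this gives estimates of all these strains within $4\gamma$. There are at most $N$ distinct pivots, so a loop costs $O(N^3)$ evaluations. Assume for now that $P\le Q$.

For a design $x$, put
$$r_s=e_0+(X-X^s)w(x^s)=(I+XH)c(x^s).$$
Eq. (S1) gives $w(x)^\top r_s=F(x^s)$. Let $\tilde r_s$ be the first expression with the estimated strains substituted. For every $a\in\mathbb R^P$,
$$\Big\|\sum_sa_s(\tilde r_s-r_s)\Big\|\le4\gamma L\sqrt{nP}\,\|a\|\le\alpha\|a\|. \tag{S5}$$
Define
$$\sigma(x)^2=\min_a\Big\{\Big\|e_0-\sum_sa_s\tilde r_s\Big\|^2+\alpha^2\|a\|^2\Big\},\qquad f(x)=\sum_sa_s\tilde F_s,\qquad U(x)=2n\sigma(x),$$
where $f$ uses the unique minimizer. Both functions are continuous. We have
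$$F(x)-f(x)=w(x)^\top\Big(e_0-\sum_sa_sr_s\Big)+\sum_sa_s\big(F(x^s)-\tilde F_s\big).$$
By (S5) and $\|w\|\le\sqrt n/2$, the first term has magnitude at most $\sqrt n\,\sigma$. The second is at most $\eta\sqrt P\|a\|\le\sigma$. This proves (2).

Let $\Lambda=\alpha^2I+\sum_sc(x^s)c(x^s)^\top$. From $e_0=(I+XH)c(x)$, the bound $\|I+XH\|\le nL$ and (S5),
$$\sigma(x)^2\le2n^2L^2\min_a\Big\{\Big\|c(x)-\sum_sa_sc(x^s)\Big\|^2+\alpha^2\|a\|^2\Big\}=2n^2L^2\alpha^2\,c(x)^\top\Lambda^{-1}c(x).$$
Hence $U(x)>\varepsilon_0$ implies $c(x)^\top\Lambda^{-1}c(x)>1$, so every loop at least doubles $\det\Lambda$. Since $\|c\|\le nL$,
$$2^P\le(1+Pn^2L^2/\alpha^2)^n\le Q^{8n}.$$
Thus $P\le8n\log_2Q<Q-1$. By induction the assumption $P\le Q$ never fails, and the stated bounds follow. ∎

### 3 Theory on lower bounds

We return to the unnormalized variables of Eq. (1). All matrices $K(\rho)$ below are positive definite, so it suffices to check the bound $\Gamma$ for $i=j$.

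**Proof of Theorem 2(a).** We use the set disjointness theorem [14]. If two parties each hold a subset of a set of size $d$, they must exchange $\Omega(d)$ bits to decide with probability $2/3$ whether the subsets intersect, even with shared randomness.

Let $N=4m$. For $B\in\{0,1\}^{m\times m}$, define a structure with $2m$ variables by
$$K_0^{-1}=I-\frac1{2m}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad b_i=e_i,\qquad b_0=K_0\mathbf 1.$$
The eigenvalues of $K_0$ lie in $[2/3,2]$, so its compliance satisfies $0\le F_B\le N$. The Woodbury formula gives
$$F_B(e_i+e_{m+j})=F_B(0)-\frac{2}{2-B_{ij}/(2m)}\qquad(1\le i,j\le m).$$
An entry $B_{ij}=1$ lowers this value by more than $1/N$ relative to an entry 0.

Place the structures for $B$ and $B'$ side by side. Their compliances add, and $\Gamma=2N$ is valid. Let $\mathcal X$ consist of the designs that select the same pair $(i,j)$ in both. If $B$ and $B'$ share an entry 1, every feasible design within $1/N$ of the optimum selects such an entry.

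Two parties holding $B$ and $B'$ can simulate an evaluation by exchanging their two values rounded to within $\eta/2$. This costs $O(\log(N/\eta))$ bits. Two more bits check the returned pair. The bound $\Omega(m^2)$ for disjointness proves the claim. ∎

**Proof of Theorem 2(b).** Let $k\ge3$ and $m=6k^2$. Take nodes $v_0,\dots,v_{k-1}$ and a ground node $v_k$. For $1\le j\le k$, *series edge* $j$ joins $v_{j-1}$ to $v_j$. Each of $v_1,\dots,v_{k-1}$ also has $m$ *shunts* to ground. There are $N=k+(k-1)m$ edges.

An edge controlled by $\rho_i$ has conductance $1/m+\rho_i$ if it is a series edge, and $(1/m+\rho_i)/m$ if it is a shunt. Assign the variables to the edges by a uniformly random permutation. Inject unit current at $v_0$, so that $F$ is the potential there. We have $F\le km\le2N$, and $\Gamma=2N$ is valid.

Let $\mathcal X$ be the binary designs with at most $k$ ones. Selecting all series edges gives $F<k$. If series edge $j$ is not selected, the edges leaving $\{v_0,\dots,v_{j-1}\}$ have total conductance at most $1/m+(k-1)/m+k/m=1/(3k)$. Then $F\ge3k$. So a successful method must select series edge $k$.

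Fix any $\rho\in[0,1]^N$, and let $V_j$ be the potential at $v_j$. For $1\le j\le k-2$, group series edge $j$ with the shunts at $v_j$, and condition on the set of variables assigned to each group. Independently across groups, with probability at least $1/2$, at least half of the shunts have a variable no smaller than that of the series edge. Their total conductance is then at least half that of the series edge, so $V_j\le\frac23V_{j-1}$. In all cases $V_j\le V_{j-1}$. Therefore
$$\mathbb E\,V_{k-1}\le km\,(5/6)^{k-2}.$$

Let $F^\circ$ be the objective when $v_{k-1}$ is also grounded. The difference of the two potentials is harmonic at $v_0,\dots,v_{k-2}$. The maximum principle gives $0\le F-F^\circ\le V_{k-1}$.

Let the solver answer $F^\circ$ whenever it is within $\eta$ of $F$, and $F$ otherwise. For $M$ offline evaluations, Markov's inequality shows that all answers equal $F^\circ$ except with probability at most $Mkm(5/6)^{k-2}/\eta$.

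The function $F^\circ$ does not depend on how the variables are arranged among the $m+1$ edges from $v_{k-1}$ to ground. A run that always receives $F^\circ$ therefore selects series edge $k$ with probability at most $k/(m+1)\le1/18$. Success with probability $2/3$ forces
$$M\ge\frac{\eta\,(6/5)^{k-2}}{2km}.$$
Since $N\le6k^3$, this is $\eta\,2^{\Omega(N^{1/3})}$. ∎

**Proof of Theorem 2(c).** Let $N=2m$ and $\beta=(m+1)^{-2}$. Write vectors of $\mathbb R^{N+2}$ as $m+1$ planar blocks $(a^0,\dots,a^m)$. Let $J_j$ map $(a^0,a^j)$ to $(-a^j,a^0)$ and rotate every other block by a right angle. Each $J_j$ is orthogonal and skew-symmetric.

For displacements $u_0,\dots,u_m\in\mathbb R^{N+2}$, define
$$u^\top K(\rho)u=\beta\sum_{j=0}^m\|u_j\|^2+\sum_{j=1}^m\Big(p_j\|u_j-u_{j-1}\|^2+q_j\|u_j-J_ju_{j-1}\|^2\Big).$$
Here $(p_j,q_j)$ is $(\rho_{2j-1},\rho_{2j})$ in a hidden order, chosen uniformly and independently for each $j$. Let $e$ be a unit vector in block 0, and apply the loads $e$ at node 0 and $-e$ at node $m$. Each variable scales $N+2$ terms $bb^\top$ with $\|b\|^2=2$. The load also has squared norm 2, so the bound $2/\beta\le2N^2$ is valid.

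Write $p_jI+q_jJ_j=s_jR_j$, where $s_j=(p_j^2+q_j^2)^{1/2}$ and $R_j=\cos\theta_j\,I+\sin\theta_j\,J_j$ is orthogonal. Take $\theta_j=\pi/4$ if $s_j=0$. The substitution $u_j=R_j\cdots R_1\tilde u_j$ turns $K$ into $D\otimes I$. The tridiagonal matrix $D\succeq\beta I$ depends only on the numbers $p_j+q_j$ and $s_j$, so it does not depend on the hidden orders.

Block $j$ of $R_{j-1}\cdots R_1e$ is zero, so $R_j$ multiplies block 0 of this vector by $\cos\theta_j$. Consequently
$$F=F^\circ-2(D^{-1})_{0m}\prod_{j=1}^m\cos\theta_j,\qquad F^\circ=(D^{-1})_{00}+(D^{-1})_{mm}.$$
Reversing the $j$-th order exchanges $\cos\theta_j$ and $\sin\theta_j$. For every fixed $\rho$ it follows that $\mathbb E|F-F^\circ|\le2^{1-m/2}/\beta$.

Let $\mathcal X$ be the binary designs with $\rho_{2j-1}+\rho_{2j}=1$ for all $j$. On $\mathcal X$, the matrix $D$ is $\beta I$ plus the Laplacian of a path with $m$ unit edges. The one design with all $p_j=1$ has $F\le m$, the effective resistance of that path. Every other feasible design has $F=F^\circ$. The constant eigenvector of $D$ gives $F^\circ\ge2/(\beta(m+1))=2(m+1)$. So a successful method must identify all the hidden orders.

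Let the solver answer $F^\circ$ whenever this is admissible. Fix the random choices of the method and consider the run in which every answer is $F^\circ$. Its $M$ evaluation points and its output do not depend on the hidden orders, so it succeeds with probability at most $2^{-m}$. The actual run differs from it with probability at most $M2^{1-m/2}/(\beta\eta)$. Success with probability $2/3$ therefore requires $M\ge\eta\,2^{\Omega(N)}$. ∎
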